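# Split Order and Feature Importance Inequalities for Tree Ensembles on Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Gain and split counts can be read directly from a tree ensemble, but they can rank features differently from SHAP values and permutation importance. Here we bound how far these measures can disagree when the features are independent. For every axis-aligned ensemble, the split frequencies and the total gain determine the set of possible mean SHAP magnitudes up to a factor of $\pi/2$. For squared importances we prove an inequality that depends on the number $b$ of ways in which the branches of a tree disagree about which feature comes first. It replaces depth by $b$ in the real-valued inequality of O'Donnell, Saks, Schramm and Servedio. It also proves a bound suggested by Schramm and Steif, for trees with bounded $b$. When all trees follow one feature ordering we find the exact extremal distribution of variance over interaction orders. For oblique trees on Gaussian features the suggested bound fails as badly as possible: the variance in degrees up to $k$ can grow like $k^2$ rather than $k$. We do not determine this growth rate for unrestricted axis-aligned trees.

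## 1 Introduction

There are two kinds of feature importance for tree ensembles. Gain and split counts describe how the trees are built. Permutation importance and SHAP values [11] describe the function that the trees compute. Lundberg, Erion and Lee [10] showed with two small trees that the two kinds can rank features in opposite ways. In their example the reversal comes from the order in which the features are split.

An example of disagreement does not tell us how large the disagreement can be. Can a model give large SHAP values to features it rarely splits on? Must a regression tree split often on some feature that matters? Two closely related questions were posed in 2005 in the theory of decision trees. Call the probability that a decision path uses a feature its *split frequency*.

1. O'Donnell, Saks, Schramm and Servedio [12] asked whether the variance of a regression tree is at most a constant times the sum, over features, of split frequency times permutation importance. They proved this with the depth in place of the constant.
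2. Schramm and Steif [16] suggested that if every split frequency is at most $\delta$, then interactions of order at most $k$ carry an $O(k\delta)$ share of the variance. Their theorem gives $O(k^2\delta)$.

We approach these questions through split order. Our tool is a conservation law that follows each interaction to the node where one of its features is first used. Assuming independent features throughout, we obtain four results.

- **All axis-aligned ensembles.** The mean SHAP magnitudes lie in an ellipsoid given by the split frequencies and the total gain. The ellipsoid is tight up to a factor of $\pi/2$ (Theorem 1).
- **Trees with few orderings.** Both questions have a positive answer with a constant proportional to the *order number* $b$ (Theorem 2 and Corollary 3). This number is at most the depth, and at most the largest split count of any feature in the tree. It equals 1 when all branches respect one ordering, and then our constant for the first question is exactly 1.
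- **Ensembles with one ordering.** Interactions of order at most $k$ carry at most a $1-(1-\delta)^k$ share of the gain. The squared SHAP values sum to at most a $\delta\log(1/\delta)/(1-\delta)$ share. Both bounds are sharp when $1/\delta$ is an integer (Theorem 4).
- **Oblique ensembles.** On standard Gaussian features, the largest share of the gain in polynomial degrees up to $k$ is $\Theta(\min(1,k^2\delta))$ (Theorem 5).

We begin with the importance measures and the known bounds. We then prove the conservation law and apply it to mean SHAP magnitudes and to split order. Finally we turn to oblique splits.

## 2 Current bounds between feature importance measures

Let $x=(x_1,\dots,x_M)$ have independent coordinates, and let $\|\cdot\|$ be the $L^2$ norm. Until Section 6, every split compares a single feature with a threshold. A *forest* is a finite weighted average $f=\sum_t w_tf_t$ of finite trees, with $w_t>0$ and $\sum_t w_t=1$. A boosted sum $\sum_t h_t$ has this form with $f_t=h_t/w_t$.

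We use population versions of the three classical measures.

1. **Gain.** If a tree is scored by squared error against its own outputs, the gains of its splits sum to its variance. The total gain of a forest is $G=\sum_t w_t\operatorname{Var}f_t$.
2. **Split frequency.** Let $\delta_i^t$ be the probability that the decision path in tree $t$ splits on feature $i$. Put $\delta_i=\sum_t w_t\delta_i^t$ and $\delta=\max_i\delta_i$. Thus $\delta_i$ is a split count weighted by cover, with repeats on a path counted once.
3. **Permutation.** Let $I_i=\frac12E\,(f(x)-f(x'))^2$, where $x'$ is $x$ with feature $i$ resampled. This is half the squared error caused by permuting that feature.

For a tree with two output values, the OSSS inequality [12] gives $\operatorname{Var}f\le\sum_i\delta_iI_i$. For a real-valued tree of depth $D$, the same paper proves
$$\operatorname{Var}f\le D\sum_i\delta_iI_i. \tag{1}$$
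It notes that equality holds without the factor $D$ when no feature labels two nodes. It also gives a three-feature tree with $\operatorname{Var}f=\frac{24}{23}\sum_i\delta_iI_i$.

The theorem of Schramm and Steif [16] concerns functions of uniform bits computed by a *randomized tree*, meaning a forest whose trees all compute the same function. It bounds the variance at interaction order exactly $k$ by $k\delta\|f\|^2$. Both inequalities are widely used in percolation theory, where $\delta_i$ is called revealment [9]. A third inequality, due to O'Donnell and Servedio [13], bounds the sum of the linear coefficients of a Boolean tree by the square root of its depth.

### 2.1 SHAP values and interaction components

A function of independent features has a unique orthogonal decomposition $f=\sum_S f_S$, where $f_S$ depends only on $x_S$ and has mean zero in each coordinate of $S$ [3]. For nonempty $S$ write $\sigma_S=\|f_S\|$, and put
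$$W_k=\sum_{|S|=k}\sigma_S^2,\qquad W_{\le k}=W_1+\dots+W_k .$$
Then $\operatorname{Var}f=\sum_{k\ge1}W_k$ and $I_i=\sum_{S\ni i}\sigma_S^2$.

The SHAP values $\phi_i(x)$ are the Shapley values of the game $S\mapsto E[f\mid x_S]=\sum_{U\subseteq S}f_U(x)$. The Shapley value divides each term equally among its members (see [14, 6]), so
$$\phi_i=\sum_{S\ni i}\frac{f_S}{|S|},\qquad\quad \sum_iE\phi_i^2=\sum_{k\ge1}\frac{W_k}{k}. \tag{2}$$
With independent features and population covers, these are the values computed by Tree SHAP [10]. With dependent features that algorithm can compute something else [18, 4], and we make no claims about that case.

## 3 Following interactions down a tree

The usual gain of a split records only the main effect of its feature at that node. We extend it to interactions of every order.

### 3.1 Leaders and the order number

**Definition.** Feature $i$ *leads* a set $S\ni i$ if some root-to-leaf path splits on every feature of $S$, and splits on $i$ before the others. The *order number* of a tree is the smallest $b\ge1$ such that every set has at most $b$ leaders.

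The order number is at most each of the following.

- *The depth.* A set with a leader has at most $D$ elements.
- *The number of feature orderings needed so that, on every path, the first uses of features follow one of them.* Each ordering contributes at most one leader to a set.
- *The largest number of nodes that split on one feature.* For each leader of $S$, take a path witnessing it and the first node on that path with a feature in $S$. These nodes have disjoint subtrees, and each subtree splits on every feature of $S$.

A tree with $b=1$ may be arbitrarily deep, reuse features in many branches, and choose adaptively which features to skip.

### 3.2 A conservation law

Consider a single tree computing $f$. Its thresholds cut each feature into finitely many cells. Imagine reading the cell of a feature when the path first splits on it, so that later splits on that feature need no further reading. This gives a multiway *query tree* with the same split frequencies, in which no path reads a feature twice.

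For a node $u$ of the query tree, let $1_u$ be the indicator of reaching it, $p_u=E1_u$, and $i(u)$ the feature read there. Let $f^u$ be $f$ with the features read above $u$ fixed to their observed cells. For $i\in S$ define the *interaction gain*
$$e_{S,i}=\sum_{u:\,i(u)=i}p_u\,\|f^u_S\|^2 .$$

**Lemma.** We have $\sum_je_{\{j\},j}=\operatorname{Var}f$. For every nonempty $S$,
$$\sum_{i\in S}e_{S,i}=\sigma_S^2+\sum_{j\notin S}e_{S\cup\{j\},j}, \tag{3}$$
$$\sigma_S\le\sum_{i\text{ leads }S}\sqrt{\delta_i\,e_{S,i}}. \tag{4}$$

*Proof.* Suppose $u$ reads $j$, and let $u_a$ be its child for the cell $a$. Substitute $x_j=a$ in the decomposition of $f^u$. By uniqueness of the decomposition,
$$f^{u_a}_S=\begin{cases}f^u_S+f^u_{S\cup\{j\}}\big|_{x_j=a}, & j\notin S,\\ 0,& j\in S.\end{cases}$$
For $j\notin S$, averaging over $a$ therefore gives
$$E_af^{u_a}_S=f^u_S,\qquad E_a\|f^{u_a}_S\|^2=\|f^u_S\|^2+\|f^u_{S\cup\{j\}}\|^2 .$$
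Any quantity $\Phi$ attached to the nodes satisfies the telescoping identity
$$\sum_{\text{leaves }\ell}p_\ell\Phi(\ell)-\Phi(\text{root})=\sum_{\text{internal }u}p_u\big(E_a\Phi(u_a)-\Phi(u)\big).$$
Taking $\Phi(u)=(f^u_\emptyset)^2$ gives the first claim. For $S\ne\emptyset$ we have $f_S^\ell=0$ at every leaf, so $\Phi(u)=\|f^u_S\|^2$ gives (3). Taking $\Phi(u)=f^u_S$ gives
$$f_S=\sum_{u:\,i(u)\in S}p_uf^u_S. \tag{5}$$

The function $f^u$ is a linear combination of leaf indicators, each depending only on the features of one path from $u$. So if $f^u_S\ne0$, some path from $u$ reads all of $S$. If also $i(u)\in S$, then $i(u)$ leads $S$. Group the terms of (5) by $i(u)$. The triangle inequality, Cauchy–Schwarz and $\sum_{u:i(u)=i}p_u=\delta_i$ now give (4). ∎

For a forest, let $e_{S,i}=\sum_tw_te^t_{S,i}$. A further use of the triangle inequality and Cauchy–Schwarz shows that (4) still holds, summing over the features that lead $S$ in at least one tree.

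Put $F_k=\sum_{|S|=k}\sum_{i\in S}e_{S,i}$. For one tree, the lemma gives $F_1=\operatorname{Var}f$ and $F_{k+1}=F_k-W_k$. Each $W_k$ is a convex function of $f$, so every forest satisfies
$$F_k\le G-W_{\le k-1}. \tag{6}$$

## 4 Mean SHAP magnitudes from split frequencies and gain

The global importance proposed in [10] is the mean SHAP magnitude $s_i=E|\phi_i|$. For this measure we need no assumption on split order. A feature with $\delta_i=0$ has $s_i=0$, and we omit such features.

**Theorem 1.** Every forest on independent features satisfies
$$\sum_i\frac{s_i^2}{\delta_i}\le\frac{\pi^2}{4}\,G. \tag{7}$$
Conversely, given any $s_i\ge0$ and $\delta_i\in(0,1]$, some forest on uniform bits has these mean SHAP magnitudes and split frequencies, and has $G=\sum_is_i^2/\delta_i$.

*Proof.* Let $L_ig=\sum_{S\ni i}g_S$, which is $g$ minus its average over $x_i$. For fixed $i$, let $T_\rho$ be the averaging operator that keeps $x_i$ and resamples each other feature independently with probability $1-\rho$. It multiplies $g_S$ by $\rho^{|S|-1}$ when $i\in S$. By (2),
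$$\phi_i=\int_0^1T_\rho L_if\,d\rho .$$

First take a single tree. The event of reaching a given node that reads $i$ does not depend on $x_i$. If no such node is reached, changing $x_i$ does not change $f$. Hence
$$L_if=\sum_{u:\,i(u)=i}1_u\cdot L_if^u .$$
The two factors in each term depend on disjoint sets of features, so $T_\rho$ acts on them separately and the results are independent. Moreover $T_\rho1_u$ is nonnegative with mean $p_u$. Therefore
$$E|T_\rho L_if|\le\sum_{u:\,i(u)=i}p_u\|T_\rho L_if^u\|\le\Big(\delta_i\sum_{S\ni i}\rho^{2|S|-2}e_{S,i}\Big)^{1/2}.$$
The bound between the outer terms extends to forests by Cauchy–Schwarz over the trees. Minkowski's inequality and (6) then give
$$\Big(\sum_i\frac{s_i^2}{\delta_i}\Big)^{1/2}\le\int_0^1\Big(\sum_{k\ge1}\rho^{2k-2}F_k\Big)^{1/2}d\rho\le\sqrt G\int_0^1\frac{d\rho}{\sqrt{1-\rho^2}}=\frac\pi2\sqrt G .$$

For the converse, let $x$ be uniform on $\{-1,1\}^M$. Draw a set $B$ by including each $i$ independently with probability $\delta_i$. Let tree $B$ split on exactly the features in $B$ and output $\sum_{i\in B}s_ix_i/\delta_i$, and weight it by the probability of $B$. The forest computes $\sum_is_ix_i$, so $|\phi_i|=s_i$, and its total gain is $\sum_is_i^2/\delta_i$. ∎

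Give a boosted sum $\sum_th_t$ equal weights. The number of trees then cancels from (7), leaving
$$\sum_i\frac{s_i^2}{\sum_t\delta_i^t}\le\frac{\pi^2}4\sum_t\operatorname{Var}h_t .$$
On uniform bits $s_i\ge|E[fx_i]|$, so (7) also implies the O'Donnell–Servedio inequality up to the factor $\pi/2$.

The constant in (7) cannot be lowered to 1. For the tree that uses one uniform bit to select which of two others to output, the left side is $\frac{17}{16}G$.

## 5 Split order and squared importances

### 5.1 An inequality for every regression tree

Suppose we resample each feature with odds proportional to its split frequency. The next theorem bounds the covariance between the original and perturbed predictions.

**Theorem 2.** Let $f$ be computed by a tree, or a randomized tree, on independent features. Suppose each tree has order number at most $b$. Then for every $K\ge0$,
$$\sum_{S\ne\emptyset}\sigma_S^2\prod_{i\in S}\frac1{1+Kb\delta_i}\le\frac{\operatorname{Var}f}{1+K}. \tag{8}$$
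For a single tree in which no feature labels two nodes, equality holds with $b=1$ for all $K$.

*Proof.* Take a single tree. Let $r_S=\prod_{i\in S}(1+Kb\delta_i)^{-1}$, and let $C$ be the left side of (8). Multiply (3) by $r_S$, sum over nonempty $S$, and use $\sum_je_{\{j\},j}=\operatorname{Var}f$. This gives
$$\sum_S\sum_{i\in S}r_Se_{S,i}=C+\sum_S\sum_{i\in S}r_{S\setminus\{i\}}e_{S,i}-\operatorname{Var}f .$$
Since $r_{S\setminus\{i\}}-r_S=Kb\delta_ir_S$, we obtain the identity
$$\operatorname{Var}f-C=K\sum_Sr_S\cdot b\sum_{i\in S}\delta_ie_{S,i}.$$
By (4) and Cauchy–Schwarz over at most $b$ leaders, $b\sum_{i\in S}\delta_ie_{S,i}\ge\sigma_S^2$. So $\operatorname{Var}f-C\ge KC$, which is (8).

If no feature labels two nodes, then (5) has at most one nonzero term, and $p_u=\delta_{i(u)}$. Hence $\sigma_S^2=\sum_{i\in S}\delta_ie_{S,i}$, and equality holds.

For a randomized tree, average (8) over its trees. The product in (8) is log-convex, hence convex, in $(\delta_1,\dots,\delta_M)$, so Jensen's inequality completes the proof. ∎

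The weights in (8) were suggested by random walks in Dirichlet environments with parameters proportional to a flow [15].

**Corollary 3.** Under the assumptions of Theorem 2,
$$\operatorname{Var}f\le b\sum_i\delta_iI_i,\qquad\quad W_{\le k}\le 3\,b\,k\delta\operatorname{Var}f\quad(k\ge1).$$

*Proof.* We may assume $f$ is not constant, so $\delta>0$. Both sides of (8) equal $\operatorname{Var}f$ at $K=0$. Comparing their derivatives there gives the first bound, because $\sum_S\sigma_S^2\sum_{i\in S}\delta_i=\sum_i\delta_iI_i$.

For the second, take $K=1/(bk\delta)$. The product in (8) is then at least $(1+1/k)^{-k}>1/3$ whenever $|S|\le k$. ∎

Since $b\le D$, the first bound contains (1). It shows that some feature has $I_i\ge\operatorname{Var}f/(b\Delta)$, where $\Delta=\sum_i\delta_i$ is the mean number of features on a path. The $24/23$ example of [12] has $b=2$, so the constant 1 does not extend beyond $b=1$.

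The second bound is the one suggested in [16], proved here for all randomized trees of bounded order number. Different trees may use different orderings.

The two fever and cough trees of [10] are equality cases once their uninformative splits are pruned. In their Model B, Cough has $(\delta_i,I_i)=(1,1025)$ and Fever has $(\frac12,800)$. The total gain is $1425=1025+\frac12\cdot800$. Gain ranks these two features incorrectly, yet its total matches the weighted permutation importances exactly.

### 5.2 The extremal forest

We now allow the trees to compute different functions. The *pooled order number* of a forest is defined by counting the leaders of each set across all of its trees.

**Theorem 4.** Consider a forest on independent features with $0<\delta<1$.

(a) If each tree has order number at most $b$, then
$$\sum_iE\phi_i^2\le2b\delta\log\Big(1+\frac1{b\delta}\Big)\,G .$$

(b) If the pooled order number is $B$, then
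$$W_{\le k}\le\Big(1-\prod_{j=1}^k\big(1-\min(j,B)\,\delta\big)_+\Big)G .$$

(c) If all trees follow one feature ordering, then
$$W_{\le k}\le\big(1-(1-\delta)^k\big)G,\qquad\quad\sum_iE\phi_i^2\le\frac{\delta\log(1/\delta)}{1-\delta}\,G .$$
When $1/\delta$ is an integer, the first bound is attained for every $k$, and the second is approached arbitrarily closely.

*Proof.* (a) Let $\tau$ be exponential with mean 1. For $a_i\ge0$,
$$\frac1{1+\sum_ia_i}=E\exp\Big(-\tau\sum_ia_i\Big)\le E\prod_i\frac1{1+\tau a_i}.$$
Apply (8) to tree $t$ with $\tau K$ in place of $K$. Since $\tau$ stochastically dominates a uniform variable on $[0,1]$,
$$\sum_{S\neq\emptyset}\frac{\|(f_t)_S\|^2}{1+Kb\sum_{i\in S}\delta_i^t}\le E\,\frac{\operatorname{Var}f_t}{1+\tau K}\le\frac{\log(1+K)}K\operatorname{Var}f_t .$$
The map $(g,a)\mapsto\|g\|^2/a$ is jointly convex for $a>0$. So the outer inequality holds for the forest, with $\delta_i$ and $G$ in place of $\delta_i^t$ and $\operatorname{Var}f_t$. At $K=1/(b\delta)$ each denominator is at most $1+|S|\le2|S|$, and (2) gives the claim.

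(b) A set of size $k$ has at most $\min(k,B)$ leaders. By the forest version of (4), Cauchy–Schwarz and (6),
$$W_k\le\min(k,B)\,\delta\,F_k\le\min(k,B)\,\delta\,(G-W_{\le k-1}).$$
Hence $G-W_{\le k}\ge(1-\min(k,B)\delta)(G-W_{\le k-1})$. Also $G-W_{\le k}\ge0$. The claim follows by induction.

(c) The first bound is (b) with $B=1$. Summation by parts in (2) gives
$$\sum_iE\phi_i^2=\sum_{k\ge1}\frac{W_{\le k}}{k(k+1)}\le G\sum_{k\ge1}\frac{\delta(1-\delta)^{k-1}}k=\frac{\delta\log(1/\delta)}{1-\delta}\,G .$$

For sharpness we use coalescing paths, an idea found in Benjamini, Schramm and Wilson [2]. Let $n=1/\delta$. Take features $x_{h,v}$ uniform on $\{1,\dots,n\}$ for $1\le h\le H$ and $1\le v\le n$, together with uniform signs $y_1,\dots,y_n$. Tree $v_0$ computes $v_h=x_{h,v_{h-1}}$ for $h=1,\dots,H$ and outputs $y_{v_H}$. Weight the $n$ trees equally. They all read features layer by layer, every split frequency is $\delta$, and $G=1$.

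Make a second input by keeping each feature with probability $\rho$ and otherwise resampling it. Run independently chosen trees on the two inputs, and let $c_h$ be the probability that the two runs have the same $v_h$. If they read the same feature and it was kept, their next positions agree. Otherwise their next positions are independent and uniform. Thus $c_0=\delta$ and $c_h=\delta+(1-\delta)\rho\,c_{h-1}$. The covariance of the two forest predictions is
$$\sum_kW_k\rho^k=\rho\,c_H=\sum_{k=1}^{H+1}\delta(1-\delta)^{k-1}\rho^k .$$
So $W_k=\delta(1-\delta)^{k-1}$ for $k\le H+1$. This attains the first bound, and letting $H\to\infty$ approaches the second. ∎

This forest also shows that Theorem 1 fails, with any constant, if mean magnitude is replaced by root mean square.

## 6 Oblique splits attain the quadratic rate

An *oblique* split compares a linear combination $\langle v,x\rangle$ with a threshold. In this section $x$ is standard Gaussian in $\mathbb R^M$. Let $V$ be the span of the split directions on a decision path, and $P_V$ the orthogonal projection onto it. A forest has *split frequency at most $\delta$* if
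$$\sum_tw_tE[P_{V_t}]\preceq\delta I .$$
For axis-aligned trees this matrix is $\operatorname{diag}(\delta_i)$, so the definition agrees with the earlier one.

We measure order by polynomial degree. Let $H_d$ be the squared norm of the degree-$d$ Hermite component of $f$, and let $H_{\le k}=H_1+\dots+H_k$.

**Theorem 5.** Let $k\ge1$ and $0<\delta\le1$. Every oblique forest on standard Gaussian features with split frequency at most $\delta$ satisfies
$$H_{\le k}\le\min\Big(1,\frac{k(k+1)}2\,\delta\Big)G .$$
In sufficiently high dimension, some such forest has $G>0$ and
$$H_{\le k}\ge\frac{k^2\delta}{k^2\delta+48}\,G .$$

A Hermite monomial of degree at most $k$ involves at most $k$ features. Taking $k=\lceil\delta^{-1/2}\rceil$ in Theorem 5 and using (2) gives oblique forests with $\sum_iE\phi_i^2\ge\sqrt\delta\,G/98$. For small $\delta$ this is far above the bound in Theorem 4(c).

### 6.1 The upper bound

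This is the argument of Schramm and Steif [16], carried over to Gaussian space. Let $g$ be the degree-$d$ component of $f$. Its leading part is $\langle\Theta,x^{\otimes d}\rangle$ for a symmetric tensor $\Theta$, and $\|g\|^2=d!\|\Theta\|^2$.

Fix a leaf, with its subspace $V$. Its indicator is a function of $P_Vx$. Given $P_Vx$, the function $g$ is a polynomial in a standard Gaussian vector on $V^\perp$, with leading tensor $(I-P_V)^{\otimes d}\Theta$. The copies of $P_V$ acting on the $d$ tensor factors are commuting projections. Therefore
$$\operatorname{Var}(g\mid P_Vx)\ge d!\,\|(I-P_V)^{\otimes d}\Theta\|^2\ge\|g\|^2-d\cdot d!\,\langle\Theta,(P_V\otimes I)\Theta\rangle .$$

Define $\bar g_t$ to equal $E[g\mid P_Vx]$ on each leaf of tree $t$. Averaging the last display over leaves and trees gives $\sum_tw_t\|\bar g_t\|^2\le d\delta\|g\|^2$. Since $f_t$ is constant on leaves and $Eg=0$,
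$$\|g\|^2=\sum_tw_tE\big[(f_t-Ef_t)\,\bar g_t\big]\le\sqrt{G\,d\delta}\;\|g\| .$$
So $H_d\le d\delta G$. Sum over $d\le k$, and note that $H_{\le k}\le\operatorname{Var}f\le G$. ∎

### 6.2 The construction

We arrange the features as a random matrix, and let each tree estimate the trace of a matrix polynomial from a few probe vectors. This way of estimating traces is standard in numerical linear algebra [7, 17]. We choose a polynomial concentrated near the edges of the spectrum, so that its trace fluctuates strongly compared with the sampling error.

**The matrix.** Let the features be the entries of an $n\times n$ matrix $Z$, and put $A=(Z+Z^\top)/\sqrt{2n}$. Define Chebyshev polynomials by
$$U_j(2\cos\theta)=\frac{\sin((j+1)\theta)}{\sin\theta},\qquad C_j(2\cos\theta)=2\cos(j\theta).$$
We use two published facts about the limit $n\to\infty$.

- For each fixed polynomial $q$, the quantity $\frac1nE\operatorname{Tr}q(A)$ converges to the integral of $q$ against the semicircle law on $[-2,2]$. The $U_j$ are orthonormal for this law [1].
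- Any fixed finite collection of the centered traces $\operatorname{Tr}C_j(A)$, $j\ge1$, converges in distribution to independent Gaussians with variances $2j$ (Johansson [8]).

**The polynomial.** Let $m=\lceil k/2\rceil$ and
$$p=\sum_{j=1}^mU_{2j-1}=\sum_{j=1}^m(m-j+1)\,C_{2j-1},\qquad f=\operatorname{Tr}p(A).$$
Then $f$ has mean zero and degree at most $2m-1\le k$, so $H_{\le k}=\operatorname{Var}f$. The two facts and Fatou's lemma give $\frac1nE\operatorname{Tr}p(A)^2\to m$ and
$$\liminf_{n\to\infty}\operatorname{Var}f\ge2\sum_{j=1}^m(2j-1)(m-j+1)^2=\frac{m(m+1)(m^2+m+1)}3>\frac{m^4}3. \tag{9}$$

**The ensemble.** Let $N=\lfloor\delta n/(2m)\rfloor$. For each set $J\subseteq\{1,\dots,n\}$ of size $N$ define
$$f_J=\frac nN\sum_{a\in J}p(A)_{aa}.$$
The uniform average of the $f_J$ is $f$. Let $\nu=E[p(A)_{11}^2]$ and $\kappa=E[p(A)_{11}p(A)_{22}]$. By symmetry $\operatorname{Var}f=n\nu+n(n-1)\kappa$, and
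$$G=\operatorname{Var}f_J=\frac{n^2}N\nu+\frac{n^2(N-1)}N\kappa\le\frac{n^2}N\nu+\operatorname{Var}f .$$
The inequality is immediate if $\kappa\le0$, and otherwise follows from $N\le n$.

The law of $A$ is invariant under orthogonal conjugation, so $p(A)_{11}$ has the law of $q^\top p(A)q$ for an independent uniform unit vector $q$. This gives
$$\nu=\frac{2E\operatorname{Tr}p(A)^2+\operatorname{Var}f}{n(n+2)} .$$
Consequently $G\le(1+1/N)\operatorname{Var}f+4m^2/\delta+o(1)$. By (9), for all large $n$,
$$\frac{H_{\le k}}G>\frac{m^4/3}{m^4/3+4m^2/\delta}=\frac{m^2\delta}{m^2\delta+12}\ge\frac{k^2\delta}{k^2\delta+48}. \tag{10}$$

**The trees.** Fix such an $n$. It remains to replace each $f_J$ by a finite oblique tree. Let $R$ clip each coordinate of a vector to $[-1/\varepsilon,1/\varepsilon]$ and round it toward zero to a multiple of $\varepsilon$. For each $a\in J$, let $q_0$ be the $a$th coordinate vector and compute
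$$q_{j+1}=R(Aq_j),\qquad 0\le j<m .$$
Once $q_j$ is known, each coordinate of $Aq_j$ is a known linear function of $Z$. Finitely many oblique splits therefore determine $q_{j+1}$.

The tree outputs the formula for $f_J$ with each $(A^{2j+1})_{aa}$ replaced by $\langle q_j,q_{j+1}\rangle$. As $\varepsilon\to0$, we have $q_j\to A^jq_0$, and $|q_j|\le\|A\|_{\rm op}^j$ throughout. By dominated convergence the trees tend to the $f_J$ in $L^2$. So the strict inequality (10) persists for small $\varepsilon$.

**The split frequency.** Let $Q$ be the projection of $\mathbb R^n$ onto the span of all the $q_j$ with $j<m$ and $a\in J$. Its rank is at most $Nm$. Every split direction has the form $z\otimes q_j+q_j\otimes z$, so
$$P_V\preceq Q\otimes I+I\otimes Q .$$
The map $R$ is odd and acts coordinatewise, and the law of $Z$ is invariant under conjugation by signed permutations. The average of $Q$ over $Z$ and $J$ therefore commutes with all signed permutations. It must be a multiple of the identity, and its trace shows that the multiple is at most $Nm/n$. The split frequency is thus at most $2Nm/n\le\delta$. ∎

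## 7 Conclusion

Gain and split counts can misrank individual features, but for independent features they tightly constrain the other importance measures. In every axis-aligned ensemble they determine the possible mean SHAP magnitudes up to a factor of $\pi/2$. When the order number is bounded, the inequalities asked for by O'Donnell, Saks, Schramm and Servedio and by Schramm and Steif both hold. With a common ordering the extremal distribution over interaction orders is exactly geometric. With oblique splits on Gaussian features the quadratic rate is attained, so no argument that also applies to oblique forests can lower the exponent in $k^2\delta$.

For axis-aligned forests with unrestricted split order, our results place the largest value of $W_{\le k}/G$ only between the orders $\min(1,k\delta)$ and $\min(1,k^2\delta)$. We have not determined this rate, which is the one relevant to noise sensitivity [5]. Nor have we found the best dependence on $b$ in Corollary 3 or the best constant in Theorem 1.
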